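# Structural shrinkage without a smoothing span: sharp adaptive estimation of spectral matrices with diverging numbers of factors and lags

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how well the spectral density matrix of a high-dimensional time series can be estimated when neither the number of factors nor the right amount of smoothing is known. The series is Gaussian, with dimension $p$ and length $T$ satisfying $(\log T)^3\ll p\ll T$. It consists of standard white noise plus $o(p)$ dynamic factors of bounded strength with asymptotically orthogonal loading filters. Each factor has its own Lipschitz strength function and its own number of lags, of order $T/p$. We obtain the exact asymptotic minimax risk under squared error, Kullback–Leibler loss and other Bregman losses. A factor with $r$ lags has effective sample size exactly $T/r$. For each loss, one estimator attains the minimax risk in all these models at once, without selecting a span, a lag order or a number of factors. It projects the identity onto a convex confidence set built from block Toeplitz matrices of the raw periodogram. With high probability, the same projection does not increase the loss of any other shrinkage target. We also exhibit a model in which no eigenvalue correction of an averaged periodogram, with span proportional to $p$, attains the minimax risk.

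## 1. Introduction

A smoothed periodogram rests on far fewer observations than the series has. Once the dimension is comparable to the smoothing span, it is badly conditioned and inaccurate. Böhm and von Sachs (2008) addressed this by combining the averaged periodogram linearly with a deliberately underfitted one-factor model. They suggested reading this as *stretching* a parsimonious fit towards the data, and hoped in this way to avoid choosing the number of factors. Their theory keeps the dimension fixed. They left open both the case of growing dimension and that of latent factors acting with lags.

In that setting a second choice becomes as troublesome as the first. A factor with many lags has loadings that turn quickly with frequency, and it calls for a short span. A factor with few lags calls for a long one. It is thus unclear what the effective sample size is, and whether the best accuracy can be reached without knowing the factors and their lags.

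Existing results do not settle this. Böhm and von Sachs (2009) optimize linear shrinkage of a given periodogram average in growing dimension. Barigozzi and Farnè (2021) prove consistency of a penalized low-rank plus sparse estimator, and Deitmar (2024) proves Marchenko–Pastur laws for the averaged periodogram. Rosuel, Vallet, Loubaton and Mestre (2021) find the phase transition of its largest eigenvalue, for a fixed number of factors whose loadings are nearly constant over the span. For independent data and fixed rank much more is known. There one has the phase transition (Baik, Ben Arous and Péché, 2005; Paul, 2007), the optimal eigenvalue shrinkers (Donoho, Gavish and Johnstone, 2018) and the Bayes risk (Miolane, 2017). Lag-embedded data matrices have been analysed under pure noise by Loubaton (2016), and under perturbations of fixed rank by Pham, Loubaton and Vallet (2015).

We treat weak factors in Gaussian white noise, with the number of lags diverging and the number of factors allowed to diverge. The number of static factors needed to represent the model may then exceed $p$. Our main result is that *adaptation costs nothing*. We compute the exact minimax risk for a statistician who knows the number of factors, their strengths and their lag orders. We then attain it with an estimator that knows none of them. The estimator gives stretching a precise meaning: the target is moved by the least amount that makes it compatible with the data. Every lag order supplies a convex constraint, and the constraints are imposed together, so nothing is selected.

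Several ingredients come from elsewhere. Nonlinear functions of a Toeplitz covariance matrix were used as spectral estimators by Pisarenko (1972), and Peña and Yohai (2016) fit lagged components directly. Minimizing a criterion over a confidence set is the principle of the Dantzig selector (Candès and Tao, 2007). Our random matrix estimates rest on Bandeira, Boedihardjo and van Handel (2023). Our lower bound uses the cavity method with a small amount of side information, as in Lelarge and Miolane (2019). We combine it with Gaussian functional inequalities, which lets us avoid proving concentration of a growing matrix of overlaps.

Section 2 fixes notation. Section 3 introduces the model and the estimator and states the main theorems. Section 4 compares the estimator with shrinkage of the averaged periodogram, and Section 5 concludes. Proofs are in the appendix.

## 2. Multivariate spectral analysis

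We observe $X_1,\dots,X_T\in\mathbb R^p$ from a centered stationary Gaussian series. We normalize the spectral matrix $f$ so that standard white noise has $f=I$. For $\omega_j=2\pi j/T$ put

$$f_j=f(\omega_j),\qquad x_j=T^{-1/2}\sum_{t=1}^TX_te^{-\iota\omega_jt},\qquad I_T(\omega_j)=x_jx_j^*.$$

We write $\operatorname{av}_j$ for the average over $j=0,\dots,T-1$, and $\int$ for $\int_0^{2\pi}d\omega/2\pi$. Sequences $y=(y_j)$ of scalars or vectors carry the inner product $\langle y,y'\rangle=\operatorname{av}_jy_j^*y_j'$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$.

Let $W=W_r$ be the orthogonal projection onto the sequences $y_j=\sum_{k=0}^{r-1}y^{(k)}e^{-\iota k\omega_j}$. Its entries are scalars, with

$$W_{jj}=\sum_k|W_{jk}|^2=r/T, \tag{1}$$

and $(T/r)|W_{jk}|^2$ is the Fejér kernel of order $r$. For $p\times p$ matrices $g=(g_j)$, let $\mathcal T_r(g)=W_r\operatorname{diag}(g_j)W_r$, acting on the $pr$-dimensional range of $W_r$. Put

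$$\hat\Gamma_r=\mathcal T_r(I_T)=H_rH_r^*,\qquad H_r=W_r\operatorname{diag}(x_j). \tag{2}$$

In lag coordinates $H_r$ has blocks $X_{k-t}/\sqrt T$, for $0\le k<r$ and $t$ modulo $T$. So $\hat\Gamma_r$ is the block Toeplitz matrix of circular sample autocovariances.

Fix $\Phi\in C^2(0,\infty)$ with $\Phi''>0$ and $\Phi(1)=\Phi'(1)=0$. The loss of a positive definite estimate $g$ is

$$L(f,g)=\operatorname{av}_j\operatorname{tr}\{\Phi(f_j)-\Phi(g_j)-\Phi'(g_j)(f_j-g_j)\}. \tag{3}$$

The choice $\Phi(x)=(x-1)^2$ gives the integrated squared error $\operatorname{av}_j\|f_j-g_j\|_F^2$. The choice $\Phi(x)=x-1-\log x$ gives the Kullback–Leibler loss $\operatorname{av}_j\{\operatorname{tr}g_j^{-1}f_j-\log\det g_j^{-1}f_j-p\}$.

## 3. Theoretical framework

### 3.1. Setup and assumptions

Let $U_t\in\mathbb R^q$ and $Z_t\in\mathbb R^p$ be independent standard Gaussian white noises, and let the $\Lambda^{(k)}$ be real $p\times q$ matrices. The model is

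$$X_t=\sum_{k\ge0}\Lambda^{(k)}U_{t-k}+Z_t,\qquad f=I+\Lambda\Lambda^*,\qquad \Lambda(\omega)=\sum_k\Lambda^{(k)}e^{-\iota k\omega}. \tag{4}$$

*Assumption* 3.1. As $T\to\infty$, we have $p/T\to0$, $p/(\log T)^3\to\infty$ and $1\le q\le\bar q$, where $\bar q=o(p)$. A sequence $\delta_T\to0$ is given with $\delta_T\gg\sqrt{(\bar q+\log T)/p}+(p/T)^{1/3}$.

A *configuration* $\mathbf c$ consists of a number $q\le\bar q$, strength functions $\theta_1,\dots,\theta_q$ and lag orders $r_1,\dots,r_q$. Put $\gamma(r)=pr/T$ and $\gamma_a=\gamma(r_a)$. We call $\mathbf c$ *$K$-admissible* if all $\gamma_a$ lie in $[1/K,K]$ and all $\theta_a$ are even, $2\pi$-periodic, $K$-Lipschitz functions with values in $[1/K,K]$.

The class $\mathcal F(\mathbf c)$ contains every $f$ of the form (4) such that column $a$ of $\Lambda$ involves only the lags $0,\dots,r_a-1$, and

$$\sup_\omega\big\|\Lambda(\omega)^*\Lambda(\omega)-\operatorname{diag}(\theta_1(\omega),\dots,\theta_q(\omega))\big\|\le\delta_T. \tag{5}$$

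The matrix $\Lambda^*\Lambda$ is a sum over the $p$ series, so (5) is a cross-sectional law of large numbers. The filters are deterministic and otherwise arbitrary, and the strengths may coincide or cross.

We need the following quantities from the spiked covariance model:

$$\lambda_+=(1+\sqrt\gamma)^2,\quad \lambda(\theta,\gamma)=(1+\theta)\Big(1+\frac\gamma\theta\Big),\quad c^2(\theta,\gamma)=\frac{(1-\gamma/\theta^2)_+}{1+\gamma/\theta},\quad \eta=\theta c^2. \tag{6}$$

Define the continuous function $h_\gamma$ by $h_\gamma=1$ on $[0,\lambda_+]$ and $h_\gamma(\lambda(\theta,\gamma))=1+\eta(\theta,\gamma)$ for $\theta>\sqrt\gamma$. This is the Frobenius shrinker of Donoho et al. (2018). Finally let

$$\mathcal R(\mathbf c)=\sum_{a=1}^q\int\Big\{\Phi\big(1+\theta_a(\omega)\big)-\Phi\big(1+\eta(\theta_a(\omega),\gamma_a)\big)\Big\}. \tag{7}$$

For $K$-admissible configurations, $\mathcal R(\mathbf c)/q$ is bounded away from $0$ and $\infty$.

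### 3.2. Stretching a target

Fix a tolerance $\varepsilon\in(0,1)$. Let $P_r$ project onto the eigenvectors of $\hat\Gamma_r$ with eigenvalue above $\lambda_+(\gamma(r))+\varepsilon$. Let $\mathcal C_\varepsilon$ be the set of Hermitian $g=(g_j)$ such that $I\preceq g_j\preceq I/\varepsilon$ and

$$P_r\big\{\mathcal T_r(g)-h_{\gamma(r)}(\hat\Gamma_r)+\varepsilon I\big\}P_r\succeq0\qquad\text{for all }r\text{ with }\varepsilon\le\gamma(r)\le1/\varepsilon. \tag{8}$$

This set is convex and compact. For a positive definite target $\hat f^1$, our estimator is

$$\hat f^+=\arg\min_{g\in\mathcal C_\varepsilon}L(g,\hat f^1), \tag{9}$$

with $\hat f^+=\hat f^1$ if $\mathcal C_\varepsilon$ is empty. For squared error, (9) is a semidefinite program of polynomial size.

*Theorem* 3.1. Let Assumption 3.1 hold, and fix $K$ and $\varepsilon<1/(K+1)$. Uniformly over all models (4) with at most $KT/p$ lags and $\sup_\omega\|\Lambda(\omega)\|^2\le K$, we have $\mathrm P(f\notin\mathcal C_\varepsilon)=O(T^{-A})$ for every $A$. When $f\in\mathcal C_\varepsilon$, every target satisfies

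$$L(f,\hat f^+)\le L(f,\hat f^1)-L(\hat f^+,\hat f^1). \tag{10}$$

*Proof.* See A.2. □

Condition (5) is not needed here. The target may be misspecified and may be fitted to the same data, as the one-factor target of Böhm and von Sachs is.

### 3.3. Asymptotic behaviour of the risk

*Theorem* 3.2. Let Assumption 3.1 hold and take $\hat f^1=I$. There is a sequence $\varepsilon_T\to0$, depending only on $\Phi$ and the sequences $p,\bar q,\delta_T$, such that for every $K$

$$\sup_{f\in\mathcal F(\mathbf c)}\mathrm E\,L(f,\hat f^+)\le(1+o(1))\,\mathcal R(\mathbf c),$$

uniformly over $K$-admissible configurations.

*Proof.* See A.3. □

No estimator does better, even with knowledge of the configuration.

*Theorem* 3.3. Under Assumption 3.1, for every $K$ and uniformly over $K$-admissible configurations,

$$\inf_{\hat f}\sup_{f\in\mathcal F(\mathbf c)}\mathrm E\,L(f,\hat f)\ge(1-o(1))\,\mathcal R(\mathbf c).$$

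The infimum is over all estimators, which may depend on $\mathbf c$.

*Proof.* See A.4. □

The integrand in (7) is the limiting loss of optimal eigenvalue shrinkage for one spike $\theta_a(\omega)$ and $T/r_a$ independent observations. In this exact sense, factor $a$ has effective sample size $T/r_a$, whatever the other factors are. It contributes a gain over the trivial estimate $I$ precisely at the frequencies where $\theta_a(\omega)^2>pr_a/T$.

## 4. Comparison with the averaged periodogram

Let $\hat f^0_j$ be the average of $I_T$ over $m$ consecutive Fourier frequencies around $\omega_j$. Consider estimators $\chi_j(\hat f^0_j)$ that keep the eigenspaces of $\hat f_j^0$ and change its eigenvalues. The real functions $\chi_j$ may depend on the data and even on $f$. This covers linear shrinkage to the identity, nonlinear shrinkage and truncated dynamic principal components. Put

$$\kappa_r=\max_{\|v\|=1}\frac1r\int\Big|\sum_{k=0}^{r-1}v_ke^{\iota k\omega}\Big|^4 .$$

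It is known that $\kappa_r\to\kappa=0.68698\ldots$ (Garsia, Rodemich and Rumsey, 1969; see also Sen and Virág, 2013).

*Theorem* 4.1. Let Assumption 3.1 hold, with $q=1$, $r\le p$ and $pr/T\to\gamma\in(0,\infty)$. Let $\Lambda(\omega)=\sqrt{\theta/r}\sum_{k=0}^{r-1}e_{k+1}e^{-\iota k\omega}$, where $\theta>0$ is fixed and the $e_k$ are coordinate vectors. If the span is deterministic and $m/p$ stays bounded away from $0$ and $\infty$, then

$$\liminf \mathrm E\operatorname{av}_j\|f_j-\chi_j(\hat f_j^0)\|_F^2\ge\theta^2(1-c_\kappa^4),\qquad c_\kappa^2=\frac{(1-\gamma/(\kappa\theta^2))_+}{1+\gamma/\theta}.$$

*Proof.* See A.5. □

The minimax risk here is $\theta^2(1-c^4)$, which is strictly smaller whenever $\theta^2>\gamma$. For $\gamma<\theta^2\le\gamma/\kappa$, these estimators gain nothing over $I$, while $\hat f^+$ does. They need a series at least 45% longer before they begin to gain.

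## 5. Conclusions

In the weak dynamic factor model, the hope that stretching can replace model choice is fulfilled with the exact constant. The same construction also removes the choice of span. What has to be shrunk is the Toeplitz operator of the raw periodogram, since averaging first can lose information that no eigenvalue correction restores.

The results are asymptotic, and we have not derived an explicit rate for $\varepsilon_T$. We assume Gaussian data, a known white idiosyncratic spectrum and bounded strengths. Pervasive factors, and a number of factors proportional to $p$, remain open.

## Appendix A: Proofs

We write "w.o.p." for "with probability $1-O(T^{-A})$ for every $A$". A quantity is $o(1)$ w.o.p. if it is w.o.p. below each fixed positive number. Uniform statements are proved along arbitrary sequences of models, windows and indices. We may therefore pass to subsequences along which bounded parameters such as $\gamma$ converge.

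### A.1. Preliminaries

Let $X=A_0+\sum g_iA_i$ be a self-adjoint $d\times d$ matrix, with independent standard normal $g_i$. Put $X_{\rm free}=A_0\otimes1+\sum A_i\otimes(l_i+l_i^*)$, where the $l_i$ are the creation operators on full Fock space, so that $l_i^*l_k=\delta_{ik}$. Let $\sigma^2=\|\sum A_i^2\|$, and let $\mathsf v^2$ be the operator norm of the covariance matrix of the entries of $X$. Theorem 2.1 of Bandeira et al. (2023) gives, with probability at least $1-e^{-t^2}$,

$$\operatorname{sp}(X)\subset\operatorname{sp}(X_{\rm free})+C\{(\mathsf v\sigma)^{1/2}(\log d)^{3/4}+\mathsf vt\}[-1,1]. \tag{11}$$

For a centered Gaussian matrix $H$, put $\mathcal S_1(Y)=\mathrm E\,HYH^*$ and $\mathcal S_2(Y)=\mathrm E\,H^*YH$. Call $H$ *regular* if its dimensions are at most $T^2$, $\mathsf v(H)=O(p^{-1/2})$, and $\mathcal S_1(I)$ and $\mathcal S_2(I)$ are bounded. With $t=\log T$, the error in (11) is then $o(1)$. Corollary 2.2 and Lemma 2.5 of the same paper give

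$$\|H\|\le\|\mathcal S_1(I)\|^{1/2}+\|\mathcal S_2(I)\|^{1/2}+o(1)\quad\text{w.o.p.} \tag{12}$$

Let $\nu$ be the Marchenko–Pastur law whose transform $n(\lambda)=\int(\lambda-x)^{-1}d\nu(x)$ solves $\lambda=1/n+\gamma/(1-n)$. For $\ell\ge0$, let $\mu_\ell$ be the probability measure with transform $1/\{\lambda(1-\ell n(\lambda))\}$. It is the limiting spectral measure of a Wishart matrix in the direction of a single population eigenvalue $\ell$. Put $\varphi^\sharp(\ell)=\int\varphi\,d\mu_\ell$, which is continuous in $\ell$ for continuous $\varphi$.

We use the following standard facts, which can be read off the transforms. First, $\nu=\gamma\mu_1+(1-\gamma)\delta_0$. Second, let $\ell=1+\theta\ge1$. On $[0,\lambda_+]$ the only possible atom of $\mu_\ell$ is at $0$, and it is present only if $\gamma>1$. Outside this interval $\mu_\ell$ has no mass, except for an atom of size $c^2$ at $\lambda=\lambda(\theta,\gamma)$ when $\theta>\sqrt\gamma$. At that point

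$$\ell n(\lambda)=1,\qquad-\ell\lambda n'(\lambda)=c^{-2}. \tag{13}$$

*Lemma* A.1. Let $H$ be regular, $\Gamma=\mathcal S_1(I)$ and $R=\Gamma-I$. Suppose $\|\mathcal S_2(I)-\gamma I\|\to0$ for some $\gamma>0$, and $\|\mathcal S_2(|R|)\|\to0$. Then the following hold w.o.p.

(a) Let $\Pi=\mathbf 1(R\le\delta)$ with $\delta>0$. All eigenvalues of $(H^*\Pi H)^{1/2}$ lie within $\sqrt{1+\delta}+o(1)$ of $\sqrt\gamma$.

(b) Let $\varphi$ be continuous. Let $A$ be a deterministic matrix of bounded norm with $\|\mathcal S_2(AA^*)\|\to0$; any unit vector qualifies. Then
$$\|A^*\{\varphi(HH^*)-\varphi^\sharp(\Gamma)\}A\|=o(1).$$
Moreover, $e^*\varphi(H^*H)e=\int\varphi\,d\nu+o(1)$ for any deterministic unit vector $e$.

The proof is in A.6.

*The circular model.* Let $\bar r=O(T/p)$ bound all lag orders and windows. Define $X^\circ$ by reading the index of $U$ in (4) modulo $T$. The difference $\Delta=X-X^\circ$ vanishes outside the first $\bar r$ time points, and its covariance operator is bounded.

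For any series $X$ we have $\|H_r\|_F^2=(r/T)\sum_t\|X_t\|^2$. Hence the matrices built from $X$, $X^\circ$ and $\Delta$ all have $\mathsf v^2=O(1/p)$. The matrix built from $\Delta$ has $O(\bar r)$ nonzero columns in lag coordinates, so $\|\mathcal S_1(I)\|=O(\bar r/T)$. Each factor contributes $O(1)$ to the norm of the matrix $(\mathrm E\Delta_t'\Delta_{t'})_{t,t'}$, so $\|\mathcal S_2(I)\|=O(qr/T)=o(1)$.

By (12), replacing $X$ by $X^\circ$ changes $H_r$ by $o(1)$ in norm, w.o.p. The same then holds for continuous functions of $\hat\Gamma_r$. We may thus work with

$$x_j=\Lambda(\omega_j)u_j+z_j,$$

where $u$ and $z$ are Fourier transforms of real white noise. Then $\mathrm Ex_jx_k^*=\delta_{jk}f_j$, and

$$\mathcal S_1(I)=\mathcal T_r(f),\qquad\mathcal S_2(Y)=\operatorname{diag}_j\big(\operatorname{tr}Y_{jj}f_j\big).$$

By (1), $\mathcal S_2(I)=\gamma(r)I+O(q/p)$ and $\mathcal S_2(|R|)=O(q/p)$. So Lemma A.1 applies to $H_r$. It also applies with $f_j$ replaced by $I$ minus a projection of rank $q$.

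### A.2. Proof of Theorem 3.1

There are at most $T$ windows, so it suffices to treat one. Write $\hat\Gamma=\hat\Gamma_r$ and $R=\mathcal T_r(f)-I\succeq0$.

Choose a continuous $\varphi$ that is $0$ below $\lambda_++\varepsilon/2$ and $1$ above $\lambda_++\varepsilon$. Put

$$N=\varphi(\hat\Gamma)\{R-(h_\gamma-1)(\hat\Gamma)\}\varphi(\hat\Gamma).$$

Then

$$R^{1/2}NR^{1/2}=\{R^{1/2}\varphi(\hat\Gamma)R^{1/2}\}^2-R^{1/2}\{\varphi^2(h_\gamma-1)\}(\hat\Gamma)R^{1/2}.$$

Apply Lemma A.1(b) with $A=R^{1/2}$. Up to $o(1)$, the right side is a function of $R$, whose value at $\theta$ is

$$\{\theta c^2\varphi(\lambda)\}^2-\theta c^2\varphi(\lambda)^2\eta=0 .$$

Now let $\psi$ be a unit vector in the spectral subspace $\{\hat\Gamma>\lambda_++\varepsilon/2\}$. Since $I-\Pi\preceq R/\delta$, Lemma A.1(a) gives

$$\sqrt{\lambda_++\varepsilon/2}\le\|H^*\psi\|\le\sqrt\gamma+\sqrt{1+\delta}+o(1)+C\delta^{-1/2}\|R^{1/2}\psi\|.$$

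Taking $\delta$ small shows that $R^{1/2}$ is bounded below on this subspace, w.o.p. As $N$ is supported there, $\|N\|=o(1)$. Compressing by $P_r$ proves (8) for $g=f$. The bounds $I\preceq f_j\preceq I/\varepsilon$ hold by assumption.

The same lower bound shows that, for each $\varepsilon>0$,

$$\operatorname{rank}P_r\le C_\varepsilon\operatorname{tr}R=O(qr)\quad\text{w.o.p.} \tag{14}$$

Finally,

$$L(f,\hat f^1)-L(f,\hat f^+)-L(\hat f^+,\hat f^1)=\operatorname{av}_j\operatorname{tr}\{\Phi'(\hat f_j^+)-\Phi'(\hat f_j^1)\}(f_j-\hat f_j^+).$$

If $f\in\mathcal C_\varepsilon$, this is nonnegative by the first-order condition for (9). □

### A.3. Proof of Theorem 3.2

By (10), it is enough to show that the constraints force $\hat f^+$ far from $I$. We do this with one test vector for each factor. These vectors depend on $\Lambda$, but the estimator never has to find them.

Let $s=\lfloor\sqrt{T/p}\rfloor$. Delaying all factors by $s$ steps does not change the law of $X$. So we may assume that column $a$ of $\Lambda$ involves only the lags $s\le k<\rho_a-s$, where $|\rho_a-r_a|\le2s$. Let $V_a=(V_{aj})_j$ be column $a$ of $V=\Lambda(\Lambda^*\Lambda)^{-1/2}$. We suppress the dependence of functions on $\gamma$.

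*Lemma* A.2. Let $\varphi(x,\gamma)$ be bounded, continuous and nonnegative, and zero for $x\le\lambda_+(\gamma)+\delta'$, where $\delta'>0$. Put

$$y_a=\varphi(\hat\Gamma_{\rho_a})W_{\rho_a}V_a,\qquad Y_j=(y_{1j},\dots,y_{qj}).$$

Let $D_j$ be diagonal, with entries $\varphi(\lambda)^2c^2$ evaluated at $(\theta_a(\omega_j),\gamma_a)$. Then there are random $p\times q$ isometries $O_j$ such that

$$\mathrm E\operatorname{av}_j\|Y_j-O_jD_j^{1/2}\|_F^2=o(q).$$

We first finish the proof of the theorem. Fix $\delta>0$, and put $\eta_\delta=(\eta-\delta)_+$ and $\alpha=\Phi'(1+\eta_\delta)$. Choose a compactly supported $\varphi$ as in the lemma, with $\varphi(\lambda)^2c^2=\alpha$ for $\theta\le K$. This is possible because $\alpha$ vanishes for $\theta\le\sqrt\gamma$ and slightly beyond.

Let $\varepsilon<\min(\delta,\delta')$ be so small that all windows $\rho_a$ occur in (8) and Theorem 3.1 applies. Then $y_a$ lies in the range of $P_{\rho_a}$. On the event $f\in\mathcal C_\varepsilon$, testing (8) against $y_a$ and summing gives

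$$\operatorname{av}_j\operatorname{tr}(\hat f_j^+-I)Y_jY_j^*\ge\sum_a\big\langle y_a,\{h_\gamma(\hat\Gamma_{\rho_a})-1-\varepsilon\}y_a\big\rangle .$$

Apply the lemma to $\varphi$ and to $\varphi\sqrt{h_\gamma-1}$, and use $\|\hat f_j^+\|\le1/\varepsilon$. Writing $o_{aj}$ for the columns of $O_j$, we get

$$\operatorname{av}_j\sum_a\alpha_{aj}\,o_{aj}^*(\hat f_j^+-I)o_{aj}\ge\operatorname{av}_j\sum_a\alpha_{aj}(\eta_{aj}-\varepsilon)-\mathrm{err},\qquad\mathrm E|\mathrm{err}|=o(q). \tag{15}$$

Since $\Phi$ is convex and nonnegative,

$$\operatorname{tr}\Phi(\hat f_j^+)\ge\sum_a\Phi(o_{aj}^*\hat f_j^+o_{aj})\ge\sum_a\Big[\Phi(1+\eta_{\delta,aj})+\alpha_{aj}\{o_{aj}^*(\hat f_j^+-I)o_{aj}-\eta_{\delta,aj}\}\Big].$$

Where $\alpha>0$ we have $\eta-\eta_\delta=\delta>\varepsilon$. So (15) yields

$$L(\hat f^+,I)\ge\sum_a\int\Phi(1+\eta_\delta)-\mathrm{err}-o(q).$$

By (5), $L(f,I)=\sum_a\int\Phi(1+\theta_a)+o(q)$. On the event $f\notin\mathcal C_\varepsilon$ the loss is $O(p)$, so this event contributes $o(1)$. Hence (10) gives

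$$\mathrm EL(f,\hat f^+)\le\mathcal R(\mathbf c)+C_K\delta q+o(q).$$

Thus for each integer $k$ there are $\varepsilon^{(k)}\le1/k$ and $T_k$ such that the excess risk is at most $q/k$ for all $T\ge T_k$ and all $k$-admissible configurations. Take $T_k$ increasing, and put $\varepsilon_T=\varepsilon^{(k)}$ for $T_k\le T<T_{k+1}$. □

#### A.3.1. Proof of Lemma A.2

It suffices to prove $\mathrm E\operatorname{av}_j\|Y_j^*Y_j-D_j\|_1=o(q)$. We can then take $O_j$ from the polar decomposition of $Y_j$ and use the Powers–Størmer inequality $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_1$.

*Step 1: piecewise constant strengths.* Cut $[0,\pi]$ into a fixed number of equal intervals. Call the union of an interval and its reflection a *band*. Replace $\Lambda$ by $V\Theta^{1/2}$, where $\Theta$ is diagonal and holds the values of the $\theta_a$ at the midpoint of the current interval.

By (5) and (12), this changes every $H_r$ in norm by at most a constant times the mesh, plus $o(1)$. We let the mesh tend to zero after $T\to\infty$. So it suffices to treat this modified circular model.

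Fix a factor $a$ and a band $B$, containing a proportion $|B|$ of the frequencies. Let $\theta$ be the strength on $B$. Put $\ell=1+\theta$, $v=1_BV_a$, $W=W_{\rho_a}$ and $H=H_{\rho_a}$.

By (5), $V_a$ is uniformly close to $\theta_a^{-1/2}$ times column $a$ of the original filter. Approximating $1_B\theta_a^{-1/2}$ by its Fejér mean of order $s$ shows that $\|Wv-v\|\to0$. Since $f_jv_j=\ell v_j$, it follows that $\|(\Gamma-\ell)Wv\|\to0$. Lemma A.1(b) gives

$$\|\varphi(\hat\Gamma)Wv\|^2=\varphi(\lambda)^2c^2|B|+o_P(1),\qquad\lambda=\lambda(\theta,\gamma). \tag{16}$$

If $\varphi(\lambda)c=0$, this band contributes nothing. From now on assume $\theta>\sqrt\gamma$ and $\lambda\ge\lambda_++\delta'$.

*Step 2: an approximate eigenvector.* Write $x_j=V_j\zeta_j+x_j^\perp$ with $\zeta_j=V_j^*x_j$. The sequences $\zeta$ and $x^\perp$ are independent. The components of $\zeta$ are $\zeta_{bj}=(1+\Theta_{bb}(\omega_j))^{1/2}\,\overline{w_{bj}}$, where $w_1,\dots,w_q$ are independent Fourier transforms of real white noise. We repeatedly use that a quadratic form in these variables has variance at most a constant times the squared Frobenius norm of its matrix.

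Split $H=H_0+H_1$, with $H_0=W\operatorname{diag}(x_j^\perp)$. Lemma A.1(a) gives $\|H_0\|^2\le\lambda_++\delta'/2$ w.o.p. We work on this event, which depends only on $x^\perp$, and set the vectors $\xi,\tilde\xi$ below to zero off it. Put

$$G=(\lambda-H_0^*H_0)^{-1},\qquad e=\sqrt\ell\,1_Bw_a,\qquad\xi=H_0Ge,\qquad\psi=Wv+\xi.$$

Since $H_0=WH_0$, (1) shows that each block row of $H_0G$ has norm $O(p^{-1/2})$. Given $x^\perp$, each coordinate of $V_j^*\xi_j$ is therefore Gaussian with variance $O(1/p)$. It follows that

$$\mathrm E\|H_1^*\xi\|^2=\mathrm E\operatorname{av}_j|\zeta_j^*V_j^*\xi_j|^2=O(q/p).$$

Also $x_j^*v_j=e_j$, and $\mathrm E\operatorname{av}_j|x_j^*(Wv-v)_j|^2\to0$. Hence, in norm,

$$H^*\psi=e+H_0^*H_0Ge+o_P(1)=\lambda Ge+o_P(1).$$

Next, $(H_1Ge)_i=\sum_jW_{ij}V_j\zeta_j(Ge)_j$ is a vector of quadratic forms. Given $x^\perp$, their total variance is at most

$$Cq\sum_{j,k}|W_{ij}|^2|G_{jk}|^2=O(q/p).$$

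The conditional mean of $H_1Ge$ is $W(\ell G_{jj}v_j)_j$. By Lemma A.1(b) and (13), $\ell G_{jj}\to1$ uniformly in $j$. So $HGe=\xi+Wv+o_P(1)$, and

$$\|(\hat\Gamma-\lambda)\psi\|=o_P(1). \tag{17}$$

*Step 3: the norm at each frequency.* The Fejér kernel concentrates, so

$$\mathrm E\|1_BH_0-H_01_B\|_F^2\le p\sum_{j,k}|W_{jk}|^2|1_B(\omega_j)-1_B(\omega_k)|=o(T).$$

The same order of bound follows for the commutator of $1_B$ with $H_0^*H_0$, and then with $G$. Therefore $\mathrm E\|\xi-1_B\tilde\xi\|^2\to0$, where $\tilde\xi=\sqrt\ell\,H_0Gw_a$.

Given $x^\perp$, the variable $\|\tilde\xi_j\|^2$ has variance $O(1/p)$ and mean $\ell\operatorname{tr}\{\chi(H_0H_0^*)\}_{jj}$, where $\chi(x)=x/(\lambda-x)^2$. Let $e_{j1},\dots,e_{jp}$ be the unit vectors obtained by applying $W$ to the coordinate vectors at frequency $j$ and normalizing. The trace equals

$$W_{jj}\sum_i\langle e_{ji},\chi(H_0H_0^*)e_{ji}\rangle .$$

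For $\Gamma_0=\mathrm EH_0H_0^*$ we have $\sum_i\langle e_{ji},|\Gamma_0-I|e_{ji}\rangle\le q=o(p)$. So Lemma A.1(b) shows that the trace converges to $\gamma\chi^\sharp(1)=\int\chi\,d\nu$. By (13), uniformly in $j$ and in mean square,

$$\|\tilde\xi_j\|^2\to\ell\{-n(\lambda)-\lambda n'(\lambda)\}=c^{-2}-1. \tag{18}$$

Consequently $\|\psi\|^2\to|B|/c^2$ and $\langle\psi,Wv\rangle\to|B|$. By (17), $\langle\psi,\varphi(\hat\Gamma)Wv\rangle\to\varphi(\lambda)|B|$. Expanding the square and using (16), we obtain

$$\|\varphi(\hat\Gamma)Wv-\varphi(\lambda)c^2\,1_B(V_a+\tilde\xi)\|\to0 .$$

The fourth moments are bounded, so this holds in mean square, uniformly in $a$.

*Step 4: different factors.* Summing over bands gives $\mathrm E\operatorname{av}_j\|Y_j-Y_j^\circ\|_F^2=o(q)$. Here column $a$ of $Y_j^\circ$ is $\varphi(\lambda)c^2(V_{aj}+\tilde\xi_{aj})$, with the parameters of the band containing $\omega_j$.

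By (18), each diagonal entry of $Y_j^{\circ*}Y_j^\circ-D_j$ tends to zero in mean. For $a\ne b$ we have $V_{aj}^*V_{bj}=0$, and $V_{aj}^*\tilde\xi_{bj}$ has second moment $O(1/p)$. Given $x^\perp$, the product $\tilde\xi_{aj}^*\tilde\xi_{bj}$ is a bilinear form in the independent vectors $w_a$ and $w_b$. Its matrix has rank at most $p$ and norm $O(1/p)$, whether or not the two windows agree. So its second moment is also $O(1/p)$.

The off-diagonal part therefore has expected trace norm $O(q\sqrt{q/p})=o(q)$. □

### A.4. Proof of Theorem 3.3

*The prior.* Let $b_1,\dots,b_q$ be independent $p$-dimensional filters. The filter $b_a$ lives on the $r_a^\circ=r_a-4s$ lags $2s\le k<r_a-2s$, and has independent $\mathcal N(0,1/(pr_a^\circ))$ coefficients. Let $\sigma_a$ be the Fejér mean of order $s$ of $\sqrt{\theta_a}$, and let column $a$ of $\Lambda$ be $\sigma_ab_a$.

At each frequency, $\sqrt p\,b=\sqrt p\,(b_1,\dots,b_q)$ has independent isotropic Gaussian rows. The usual covariance bound, a union bound over a grid and Bernstein's inequality for trigonometric polynomials give

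$$\sup_\omega\|b^*b-I\|=O_P\big(\sqrt{(q+\log T)/p}\big).$$

Also $|\sigma_a^2-\theta_a|=O(s^{-1}\log s)$. So the event $\mathcal A$ that $\Lambda$ satisfies (5) has probability tending to one. On $\mathcal A$, Lemma A.2 applies with $\rho_a=r_a$, and $V_a-b_a\to0$ uniformly.

*Extra information.* The observed series is a segment of the circular model of period $T'=T+\bar r$. We reveal that whole model, and write $T$ for $T'$ until the last step.

Let $\Xi$ be the standard normal vector of all standardized coefficients of $b$ and all factor values. Fix a small $\tau_0>0$, and let $\tau$ be uniform on $[\tau_0,2\tau_0]$. We also reveal $\tau$ and $\sqrt\tau\,\Xi+{}$standard Gaussian noise. Call the total information $\mathcal I$, and denote conditional means given $\mathcal I$ by hats.

*Lemma* A.3. Uniformly in $a$,

$$\mathrm E\|b_a-\hat b_a\|^2\ge\int\{1-c^2(\theta_a,\gamma_a)\}-o(1),$$

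where the error vanishes as $T\to\infty$ and then $\tau_0\to0$. Moreover, at every frequency,

$$\mathrm E\|\operatorname{Cov}(b_a(\omega)\mid\mathcal I)\|_F\le C/\sqrt{p\tau_0}.$$

We first deduce the theorem. Let $0\le\varphi\le1$ be continuous, zero below $\lambda_++\delta$ and one above $\lambda_++2\delta$. Below, $o(\cdot)$ refers to $T\to\infty$ followed by $\tau_0,\delta\to0$.

The extra information contains $\tilde b_a=b_a+{}$noise, where the noise has independent coefficients of variance $1/(\tau pr_a^\circ)$. By (14) and $\mathrm P(\mathcal A)\to1$, the image of this noise under $\varphi(\hat\Gamma_{r_a})$ has mean square $o(1)$. Lemma A.2, applied to $\sqrt{2\varphi-\varphi^2}$, then gives

$$\sum_a\mathrm E\|b_a-\varphi(\hat\Gamma_{r_a})\tilde b_a\|^2\le\sum_a\int(1-c^2)+o(q).$$

This matches the lower bound of Lemma A.3. Since $\hat b_a$ is an orthogonal projection in $L^2$,

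$$\sum_a\mathrm E\|\hat b_a-\varphi(\hat\Gamma_{r_a})\tilde b_a\|^2=o(q).$$

Applying Lemma A.2 to $\varphi$, we obtain isometries $O_j$ with

$$\mathrm E\operatorname{av}_j\|\hat b(\omega_j)-O_j\operatorname{diag}_a\big(c(\theta_a(\omega_j),\gamma_a)\big)\|_F^2=o(q). \tag{19}$$

By Jensen's inequality, $\mathrm E\|\hat b_a(\omega)-\hat b_a(\omega')\|^2\le C\bar r^2|\omega-\omega'|^2$. So (19) passes from the grid of period $T'$ to the original grid.

Let $\bar f_j=\mathrm E(f_j\mid\mathcal I,\mathcal A)$. Conditional means minimize the expected loss (3). Hence every estimator has maximal risk at least

$$\mathrm E\,1_{\mathcal A}\operatorname{av}_j\{\operatorname{tr}\Phi(f_j)-\operatorname{tr}\Phi(\bar f_j)\}. \tag{20}$$

The first term is $\sum_a\int\Phi(1+\theta_a)+o(q)$. For the second, put $f_j^\circ=I+O_j\operatorname{diag}_a(\sigma_a^2c^2)O_j^*$, and note that

$$\mathrm E(f_j\mid\mathcal I)=I+\sum_a\sigma_a^2\{\hat b_a\hat b_a^*+\operatorname{Cov}(b_a\mid\mathcal I)\}(\omega_j).$$

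As $\mathrm P(\mathcal A)\to1$, we have $\mathrm E1_{\mathcal A}\|\bar f_j-\mathrm E(f_j\mid\mathcal I)\|_1=o(q)$. Together with (19) and Lemma A.3, this shows that $\bar f_j-f_j^\circ=\Delta_1+\Delta_2$ on $\mathcal A$, where

$$\mathrm E1_{\mathcal A}\operatorname{av}_j\|\Delta_1\|_1=o(q),\qquad\mathrm E\operatorname{av}_j\|\Delta_2\|_F\le Cq/\sqrt{p\tau_0}.$$

On the segment between $\bar f_j$ and $f_j^\circ$, the matrix $\Phi'(\cdot)$ has operator norm $O(1)$ and Frobenius norm $O(\sqrt q)$. So replacing $\bar f_j$ by $f_j^\circ$ in (20) costs $o(q)+O(q\sqrt{q/(p\tau_0)})=o(q)$. Since $\sigma_a^2c^2=\eta+o(1)$, expression (20) equals $\mathcal R(\mathbf c)+o(q)$. □

#### A.4.1. Proof of Lemma A.3

We use two general inequalities.

*(i) One more observation has little effect.* Let $\mathcal G$ consist of $\tau$, the noisy copy of a standard normal vector $\Xi$ at level $\tau$, and other data not involving $\tau$ or that noise. For a fixed real matrix $F$ and fresh standard noise $z$,

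$$\mathrm E\|\mathrm E(F\Xi\mid\mathcal G,F\Xi+z)-\mathrm E(F\Xi\mid\mathcal G)\|^2\le\|F\|^2\|F\|_F^2/\tau_0. \tag{21}$$

To see this, let $\phi(t)$ be the value of $\mathrm E\|\mathrm E(F\Xi\mid\mathcal G)\|^2$ at level $t$. It is nondecreasing and at most $\|F\|_F^2$. The observation $F\Xi+z$ can be simulated from an independent noisy copy of $\Xi$ at level $\|F\|^2$, and the levels of independent copies add. So the left side of (21) is at most

$$\tau_0^{-1}\int_{\tau_0}^{2\tau_0}\{\phi(t+\|F\|^2)-\phi(t)\}\,dt\le\|F\|^2\|F\|_F^2/\tau_0 .$$

Apply (21) to the real and imaginary parts of $b_a(\omega)$, for which $\|F\|^2\le1/p$ and $\|F\|_F^2=1$. Let $\Sigma$ be their covariance matrix given $\mathcal I$. The best linear use of the new observation already gains

$$\operatorname{tr}\Sigma^2(I+\Sigma)^{-1}\ge\|\Sigma\|_F^2/(1+\operatorname{tr}\Sigma).$$

Since $\mathrm E\operatorname{tr}\Sigma\le1$, the Cauchy–Schwarz inequality proves the second claim of the lemma.

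*(ii) A cavity bound.* Let $Y=Aw+z$, where $w$ and $z$ are independent standard normal vectors, independent of $(A,\mathcal G)$, and $\tau$ is part of $\mathcal G$. Put $A^\circ=\mathrm E(A\mid\mathcal G)$ and

$$\Delta^2=\mathrm E\|\mathrm E\{(A-A^\circ)w\mid\mathcal G,w,Y\}\|^2.$$

Let $\hat w$ be any function of $\mathcal G$, $Y$ and a noisy copy of $w$ at level $\tau$. Then, for any fixed $J$ with $\|J\|\le1$,

$$\{\mathrm E\|J(w-\hat w)\|^2\}^{1/2}\ge\{\mathrm E\operatorname{tr}J\Sigma^\circ J^*\}^{1/2}-\Delta,\qquad\Sigma^\circ=\{(1+\tau)I+A^{\circ\prime}A^\circ\}^{-1}. \tag{22}$$

For the proof, condition on $(\mathcal G,w)$. The gradient of the log-density of $Y-A^\circ w$, relative to the standard normal law, is the conditional mean appearing in $\Delta$. By the Gaussian logarithmic Sobolev inequality (Gross, 1975), the relative entropy of the true model with respect to the model $Y=A^\circ w+z$ is at most $\Delta^2/2$.

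In the latter model, the posterior of $w$ is Gaussian with covariance $\Sigma^\circ\preceq I$. By the chain rule, the mean relative entropy between the two posteriors is also at most $\Delta^2/2$. Talagrand's (1996) inequality couples them with mean square distance at most $\Delta^2$. The triangle inequality gives (22).

Now reveal all other factors and their loadings, which can only reduce the error. Dropping the index $a$, we are left with $x_j=\sigma_jb_ju_j+z_j$. In this model put

$$Q_j=\mathrm E\|\hat b_j\|^2,\qquad Q_j'=\sigma_j^2\,\mathrm E|\hat u_j|^2.$$

*Removing a frequency.* For $\omega_j\ne0,\pi$, let $w$ and $Y$ be the real and imaginary parts of $\sqrt2u_j$ and $\sqrt2x_j$. Let $\mathcal G$ be all information except $Y$ and the noisy copy of $w$. Then

$$A^{\circ\prime}A^\circ=\sigma_j^2\|\mathrm E(b_j\mid\mathcal G)\|^2I_2,\qquad\mathrm E\|\mathrm E(b_j\mid\mathcal G)\|^2\le Q_j .$$

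Given $w$, the vector $Aw$ equals $F\Xi$ with $\|F\|^2\le C\|w\|^2/p$ and $\|F\|_F^2\le C\|w\|^2$. Here $\Xi$ omits the coordinates of $w$. So (21) gives $\Delta^2=O(1/p)$. By (22) and Jensen's inequality,

$$Q_j'\le\sigma_j^2\Big\{1-\frac1{1+2\tau_0+\sigma_j^2Q_j}\Big\}+o(1). \tag{23}$$

*Removing a series.* Let $w\in\mathbb R^{r^\circ}$ be the standardized filter of series $i$, and let $Y$ be that series. Define $\mathcal G$ as before. We have $b_{ij}=d_j^*w/\sqrt{pr^\circ}$, where $d_j=(e^{\iota k\omega_j})_k$. Hence

$$A^{\circ\prime}A^\circ=(pr^\circ)^{-1}\sum_k\sigma_k^2|\mathrm E(u_k\mid\mathcal G)|^2d_kd_k^*.$$

Given $w$, the map $F$ from the factor to $Aw$ is circulant. It satisfies $\|F\|^2\le C\max_j|b_{ij}|^2$ and $\|F\|_F^2\le T\|F\|^2$. So (21) gives $\Delta^2=O(T\log^2T/p^2)=o(r^\circ)$.

For a band $B$, take $J^*J=T^{-1}\sum_{j\in B}d_jd_j^*\preceq I$. By exchangeability of the series,

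$$\mathrm E\|J(w-\hat w)\|^2=r^\circ T^{-1}\sum_{j\in B}(1-Q_j).$$

Let $\pi_{jk}=|d_j^*d_k|^2/(r^\circ T)$ be the Fejér weights. Using $d^*M^{-1}d\ge\|d\|^4/d^*Md$ and Jensen's inequality in (22), we get

$$\frac1T\sum_{j\in B}(1-Q_j)\ge\frac1T\sum_{j\in B}\frac1{1+2\tau_0+\gamma^{-1}\sum_k\pi_{jk}Q_k'}-o(1). \tag{24}$$

Let $Q$ and $Q'$ be limit points of the averages of $Q_j$ and $Q_j'$ over $B$, as $T\to\infty$ and then $\tau_0\to0$. Let $\theta$ be the maximal strength on $B$. The Fejér weights concentrate, so (23), (24) and concavity give

$$Q'\le\frac{\theta^2Q}{1+\theta Q},\qquad Q\le\frac{Q'}{\gamma+Q'}.$$

If $Q>0$, these imply $\gamma(1+\theta Q)\le\theta^2(1-Q)$. In all cases, therefore, $Q\le c^2(\theta,\gamma)$. Summing over the bands and letting the mesh tend to zero proves the first claim. □

### A.5. Proof of Theorem 4.1

Fix a sequence of frequencies $\omega_j$ and assume $p/m\to\gamma'$. Write $\Lambda=\sqrt\theta\,\beta$ and $\hat f_j^0=HH^*$, where $H$ has the $m$ columns $x_k/\sqrt m$. Then

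$$R=\mathrm EHH^*-I=\theta\int w\,\beta\beta^*,$$

where $w$ is an average of $m$ Fejér kernels, with $0\le w\le T/m$ and $\int w=1$. The matrix $H$ is regular, with $\mathcal S_2(I)=(p+\theta)I/m$ and $\mathcal S_2(R)=O(1/m)$. So Lemma A.1 applies with $\gamma'$.

For a unit vector $v$, we have $\int|v^*\beta|^2\le1/r$ and $\int|v^*\beta|^4\le\kappa_r/r$. Hence

$$\|R\|\le\frac{\theta T}{mr},\qquad\|R\|^2\le\frac{\theta^2\kappa_rT}{mr}.$$

By (6), $c^2(t,\gamma')\le c_\kappa^2+o(1)$ for every eigenvalue $t$ of $R$. By Lemma A.1(b), along a subsequence, the spectral measure of $\hat f_j^0$ at $\beta(\omega_j)$ converges to a mixture of the measures $\mu_{1+t}$. The atoms of this mixture in $(0,\infty)$ have total mass at most $c_\kappa^2$.

Let $\pi_E$ be the mass of the eigenspace $E$ under the spectral measure. The smallest possible loss at $\omega_j$ is

$$\theta^2-\theta^2\sum_E\pi_E^2/\dim E .$$

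The sum of squared atoms in a closed set is upper semicontinuous under weak convergence. If $\gamma'\le1$, the limit has no atom at zero, so the sum above is at most $c_\kappa^4+o_P(1)$. If $\gamma'>1$, Lemma A.1(a) keeps the nonzero eigenvalues away from zero. The null space has dimension at least $p-m$ and contributes $O(1/p)$, so the same bound holds. The sum is at most one, so we may take expectations and average over $j$. □

### A.6. Proof of Lemma A.1

(a) Write $H=\sum g_iB_i$. The free version of $\Pi H$ is $C_1+C_2$, where $C_1=\sum\Pi B_i\otimes l_i$ and $C_2=\sum\Pi B_i\otimes l_i^*$. Since $I-\Pi\preceq|R|/\delta$,

$$C_1^*C_1=\mathcal S_2(\Pi)=\gamma I+o(1),\qquad\|C_2\|^2=\|\Pi\Gamma\Pi\|\le1+\delta.$$

This proves the claim in the free model. In either model, a number $t\ne0$ lies in the spectrum of $\begin{pmatrix}0&\Pi H\\H^*\Pi&I\end{pmatrix}$ exactly when $t(t-1)\in\operatorname{sp}(H^*\Pi H)$. Applying (11) to the eigenvalues $t\ge1$ transfers the claim to $H$.

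(b) Let $\mathcal H=\begin{pmatrix}0&H\\H^*&0\end{pmatrix}=\sum g_iA_i$, and put $\mathcal S(Y)=\sum A_iYA_i$. Its free version is $\mathsf C+\mathsf C^*$, with $\mathsf C=\sum A_i\otimes l_i$. Note that $\mathsf C^*Y\mathsf C=\mathcal S(Y)$.

For large real $z$, put $n_2=zn(z^2)$, $n_1=(z-n_2)^{-1}$ and

$$M=\operatorname{diag}\big((z-n_2\Gamma)^{-1},\ n_2I\big).$$

The first block is $n_1I+N$, with $|N|\preceq C|R|$. The hypotheses and the identity $1/n_2+\gamma n_1=z$ give $M^{-1}+\mathcal S(M)=z+o(1)$. Hence we have the factorization (cf. Lehner, 1999)

$$z-\mathcal H_{\rm free}=(1-\mathsf C^*M)M^{-1}(1-M\mathsf C)+o(1). \tag{25}$$

Take $z$ so large that $\|M\mathsf C\|\le1/2$ and that $M$, $\mathsf G=(z-\mathcal H)^{-1}$ and $\mathsf G_{\rm free}$ have their spectra in $[1/(2z),2/z]$. For $\mathsf G$ this holds w.o.p.

Let $\mathsf V$ be a deterministic isometry into one of the two blocks, with $\|\mathcal S(\mathsf V\mathsf V^*)\|\to0$. Put $\tilde{\mathsf V}=\mathsf V(\mathsf V^*M\mathsf V)^{-1/2}$. In the first block, $M\mathsf V\mathsf V^*M\preceq2n_1^2\mathsf V\mathsf V^*+2N^2$. In the second, $M$ is scalar. In both cases

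$$\|\tilde{\mathsf V}^*M\mathsf C\|^2=\|\mathcal S(M\tilde{\mathsf V}\tilde{\mathsf V}^*M)\|\to0 .$$

So $\tilde{\mathsf V}^*(1-M\mathsf C)^{-1}=\tilde{\mathsf V}^*+o(1)$, and (25) gives $\tilde{\mathsf V}^*\mathsf G_{\rm free}\tilde{\mathsf V}=I+o(1)$.

Fix $\delta>0$, and consider $t\in[1/4,4]$ with $|t-1|\ge\delta$. By Woodbury's formula, $z-\mathcal H_{\rm free}-t^{-1}\tilde{\mathsf V}\tilde{\mathsf V}^*$ has an inverse bounded uniformly in $t$. Apply (11) on a sufficiently fine finite grid of values of $t$. It follows that, w.o.p., $z-\mathcal H-t^{-1}\tilde{\mathsf V}\tilde{\mathsf V}^*$ is invertible for all such $t$. Equivalently, none of these $t$ is an eigenvalue of $\tilde{\mathsf V}^*\mathsf G\tilde{\mathsf V}$. Its eigenvalues lie in $[1/4,4]$, so

$$\|\mathsf V^*(\mathsf G-M)\mathsf V\|=o(1)\quad\text{w.o.p.}$$

For a general $A$, let $\mathsf V$ span the spectral subspace $\{AA^*\ge\delta\}$. Then $\mathsf V\mathsf V^*\preceq AA^*/\delta$ and $\|A-\mathsf V\mathsf V^*A\|\le\sqrt\delta$, and we let $\delta\to0$. A unit vector $e$ in either block qualifies, because $\|\mathcal S(ee^*)\|\le\mathsf v(H)^2$.

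The diagonal blocks of $\mathsf G$ are $z(z^2-HH^*)^{-1}$ and $z(z^2-H^*H)^{-1}$. This proves (b) for $\varphi(x)=(z^2-x)^{-1}$ and all large $z$. These functions span a dense subspace of the continuous functions on a compact interval containing all the spectra and supports involved. □
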